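# Discrete Lot–Sizing with Initial Stocks and the Size of Tight Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miller and Wolsey gave tight formulations of linear size for multi–item discrete lot–sizing without initial stock variables, and left open the multi–item case with such variables. We determine the exponent of the smallest tight formulation for their general model, which has both initial stocks and backlogging. For any fixed number $k\ge2$ of items and $T$ periods, $O(T^{k+1})$ inequalities suffice. For worst–case data $T^{k+1-o(1)}$ constraints are necessary, even with arbitrary extra variables and second–order cone constraints. Without backlogging we prove a lower bound of $T^{k-o(1)}$. If stocks are also limited to a fixed number $U\ge k$ of batches, we match this bound by a formulation of size $O(T^k)$.

## 1 Introduction

This article concerns a gap in the results of Miller and Wolsey [2001] on the *discrete lot–sizing problem*, in which $k$ items share a machine that makes at most one full batch in each of $T$ periods. When there are no initial stocks, they describe the convex hull of solutions by $O(kT)$ inequalities, with or without backlogging. When the initial stocks are variables, they propose reformulations of size $O(kT)$ without backlogging ($DLSI$) and $O(kT^2)$ with backlogging ($DLSBI$). These work well on their test data but are not tight in general. We ask what size a tight formulation must have.

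Table 1 gives our answers. There $DLSI(U)$ denotes $DLSI$ with the stock of each item limited to $U$ batches. In particular, already for two items, no formulation of the order of size proposed by Miller and Wolsey can be tight for all data.

| Model | Lower bound | Upper bound |
|---|---|---|
| $DLSI(U)$, fixed $U\ge k$ | $T^{k-o(1)}$ | $O(T^k)$ |
| $DLSI$ | $T^{k-o(1)}$ | $O(T^{k+1})$ |
| $DLSBI$ | $T^{k+1-o(1)}$ | $O(T^{k+1})$ |

Table 1: Worst–case size of a smallest formulation of the convex hull, for fixed $k\ge2$

We now go through the sections and the earlier work that bears on them. In Section 2 we state the models and obtain the bound $O(T^{k+1})$ by enumerating the fractional parts of the initial stocks. This device is standard for mixing sets and single–item models; see Pochet and Wolsey [1994], Miller and Wolsey [2001] and Van Vyve [2005]. For dual network constraints, Conforti et al. [2009] show that the fractional parts of the different variables can be listed separately. The machine constraint lies outside that class, and our enumeration runs over all combinations, with a copy of the whole schedule for each. The main result says that this is essentially unavoidable for $DLSBI$.

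In Section 3 we prove lower bounds for a simple mixed integer set by the rectangle method of Yannakakis [1991]. The closest earlier work is that of Kwan et al. [2022]. They use polynomials that vanish on the multiples of a modulus to construct polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$. Our Theorem 5 is a variant of their argument, and accounts for the factor $T^k$. The last factor $T$ requires two further steps. The first is a polynomial of low degree whose zeros all lie on one side of a prescribed integer. The second is a counting argument by which $m$ additional binary decisions multiply the lower bound by $m$.

In Section 4 we realize this set on a face of the lot–sizing polyhedron. An auxiliary item would cost one unit in the exponent, so the construction uses none. We also give the smaller formulation for $DLSI(U)$, which follows the dynamic programming approach of Martin et al. [1990].

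In Section 5 the same instances give strong $\mathcal{NP}$–hardness when $k$ is part of the input, and a conditional lower bound on running time when $k$ is fixed. Miller and Wolsey [2001] list the complexity of the multi–item problems as unknown. We have not been able to check whether $\mathcal{NP}$–hardness alone was recorded later, for instance in the journal version (Miller and Wolsey [2003]), and we regard it as a by–product.

## 2 Motivation

Item $i$ has batch size $C^i>0$ and demands $d^i_t\ge0$, and $d^i_{1t}=\sum_{u\le t}d^i_u$. Its stock, backlog and set–up variables are $s^i_t$, $r^i_t$ and $y^i_t$. The initial stock $s^i_0$ is a variable, and $r^i_0=0$. With nonnegative costs, $DLSBI$ is the problem

$$\min\ \sum_{i=1}^k\Big(\sum_{t=0}^T h^i_ts^i_t+\sum_{t=1}^T(b^i_tr^i_t+q^i_ty^i_t)\Big) \tag{1}$$

$$s^i_{t-1}-r^i_{t-1}+C^iy^i_t=d^i_t+s^i_t-r^i_t\quad\text{for } i=1,\dots,k,\ t=1,\dots,T \tag{2}$$

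$$\sum_{i=1}^k y^i_t\le1\quad\text{for } t=1,\dots,T \tag{3}$$

$$s,r\ge0,\qquad y\in\{0,1\}^{kT}. \tag{4}$$

Setting $r=0$ gives $DLSI$. Adding $s^i_t\le UC^i$ for all $i$ and $t=0,\dots,T$, where $U$ is a positive integer, then gives $DLSI(U)$. The solution sets are $X^{DLSBI}$, $X^{DLSI}$ and $X^{DLSI(U)}$. We call $s^i_t-r^i_t$ the *net stock*.

### 2.1 The Size of a Formulation

A *formulation of size $R$* of a convex set $P$ is a representation

$$P=\pi(Q),\qquad Q=\{v\in A:\ g_j(v)\in L_j\text{ for } j=1,\dots,R\}. \tag{5}$$

Here $A$ is an affine space, $\pi$ and the $g_j$ are affine maps, and each $L_j$ is a second–order cone $\{(\tau,\omega):\tau\ge\|\omega\|_2\}$ of any dimension. The formulation is *linear* if every $L_j$ is $\mathbb R_+$. Let $\mathrm{sc}(P)$ be the least size of a formulation and $\mathrm{xc}(P)$ the least size of a linear one, so that $\mathrm{sc}(P)\le\mathrm{xc}(P)$. Our upper bounds are on xc and our lower bounds are on sc.

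**Observation 1.** Neither measure increases when we take an affine image of $P$ or intersect $P$ with an affine space. If an affine function $\lambda$ is nonnegative on a set $X$, then $\mathrm{conv}(X\cap\{\lambda=0\})=\mathrm{conv}(X)\cap\{\lambda=0\}$.

### 2.2 Enumerating the Initial Stocks

Let $f^i_t$ be the fractional part of $d^i_{1t}/C^i$, with $f^i_0=0$. Put $\mathcal F^i=\{f^i_0,\dots,f^i_T\}$ and $\mathcal F=\mathcal F^1\times\dots\times\mathcal F^k$. For any of the three solution sets $X$ and $f\in\mathcal F$, let $X_f$ consist of the solutions with $s^i_0/C^i\in f^i+\mathbb Z_+$ for all $i$.

**Lemma 1** *$\mathrm{conv}(X)=\mathrm{conv}\big(\bigcup_{f\in\mathcal F}X_f\big)$.*

**Proof.** Take a solution in which $s^i_0/C^i$ lies strictly between two consecutive elements of $\mathcal F^i+\mathbb Z_+$. Vary it between these two elements, keeping $y$ and each $\min\{s^i_t,r^i_t\}$ fixed. No net stock of item $i$ crosses a multiple of $C^i$. Hence all variables change affinely and the solution stays feasible, so it is a convex combination of the two endpoints. Repeat this for each item. □

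**Theorem 2** *For all data, $\mathrm{conv}(X^{DLSBI})$ and $\mathrm{conv}(X^{DLSI})$ have linear formulations of size at most $7kT|\mathcal F|\le7kT(T+1)^k$.*

**Proof.** By Observation 1 it suffices to treat $DLSBI$. Fix $f$, write $s^i_0=C^i(f^i+z^i_0)$, and put $\beta^i_t=d^i_{1t}/C^i-f^i$. After elimination of $s$, the set $X_f$ is given by

$$z^i_0\ge0,\qquad z^i_t=z^i_{t-1}+y^i_t,\qquad y^i_t\ge0,\qquad \sum_iy^i_t\le1, \tag{6}$$

together with $r^i_t/C^i\ge(\beta^i_t-z^i_t)^+$ and the integrality of $z$ and $y$. The system (6) is a network flow system.

Theorem 5 of Miller and Wolsey [2001] states that a totally unimodular system with integer right–hand side remains integral when one adds, for piecewise linear convex functions of single variables, the convex hulls of their epigraphs over the integers. Here each such hull has three inequalities, the third being the mixed integer rounding inequality. We obtain an integral polyhedron with at most $6kT$ inequalities.

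Its recession cone is generated by increasing a single $r^i_t$, and by adding one to all of $z^i_0,\dots,z^i_T$ for some $i$. These moves preserve $X_f$, so the polyhedron is $\mathrm{conv}(X_f)$. The recession cone does not depend on $f$. Therefore the disjunctive formulation of Balas [1979], with one more inequality for each $f$, describes the convex hull of the union. □

## 3 Lower Bounds for a Simple Mixed Integer Set

Let $N=2^n$, and identify each $a\in\{0,\dots,N-1\}$ with its string of $n$ bits, most significant first. A *subcube* is a set obtained by fixing some of the bits. We write $[\,\cdot\,]$ for the 0–1 value of a statement. For a family $\mathcal B$ of subcubes and an integer $m\ge0$, let $Y(\mathcal B,m)$ be the set of points $(a,x,w,u)$ with

$$a\in\{0,\dots,N-1\},\qquad x\in\{0,1\}^m,$$

$$w_B\ge[a\in B]\ \text{ for } B\in\mathcal B,\qquad u_j\ge-ax_j\ \text{ for } j=1,\dots,m. \tag{7}$$

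A point is *minimal* if all of (7) hold at equality. Thus there is one minimal point for each pair $(a,x)$. A convex set $P$ *represents* $Y(\mathcal B,m)$ if it contains all minimal points and is contained in $\mathrm{conv}(Y(\mathcal B,m))$.

Let $\mathcal B_D$ be the family of subcubes with at most $D$ fixed bits, so $|\mathcal B_D|\le(2n+1)^D$. The *degree* of a function of $a$ is its degree as a multilinear polynomial in the bits.

**Observation 2.** If $G$ has degree at most $D$, there is an affine function $\hat G(w)$ such that $\hat G(w)\ge G(a)$ on $Y(\mathcal B_D,m)$, with equality at minimal points.

Indeed, a monomial is the indicator of a subcube. Its negative is $-1$ plus the indicators of the other subcubes that fix the same positions. So $G$ is a constant plus a nonnegative combination of the functions $[a\in B]$, and we replace $[a\in B]$ by $w_B$.

### 3.1 Rectangles

A *positive rectangle* of a nonnegative matrix is a submatrix without zeros. For linear formulations the next lemma is the usual rectangle bound. The use of zero patterns against second–order cone formulations is due to Fawzi [2019].

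**Lemma 3** *Let $M=(\lambda(\xi))$ be a finite matrix whose rows are affine functions $\lambda$ that are nonnegative on $P$, and whose columns are points $\xi\in P$. Suppose that every row has a zero, that $\nu$ positive entries are marked, and that no positive rectangle contains more than $\mu$ marked entries. Then $\mathrm{sc}(P)\ge\nu/(4\mu)$.*

**Proof.** Take a formulation (5), and choose a preimage $v_\xi\in Q$ of each column. For a row $\lambda$, let $\bar v$ be the average of the $v_\xi$ with $\lambda(\xi)=0$. Let $\Phi_{\lambda j}$ be the smallest face of $L_j$ containing $g_j(\bar v)$. We claim that

$$\lambda(\xi)=0\iff g_j(v_\xi)\in\Phi_{\lambda j}\text{ for all } j.$$

The forward implication holds because $\Phi_{\lambda j}$ is a face. For the converse, $g_j(\bar v)$ lies in the relative interior of $\Phi_{\lambda j}$, so $\bar v+\epsilon(\bar v-v_\xi)\in Q$ for small $\epsilon>0$. Applying $\lambda\circ\pi$ gives $-\epsilon\lambda(\xi)\ge0$.

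Each $\Phi_{\lambda j}$ is $\{0\}$, a boundary ray, or $L_j$. Color each distinct boundary ray that occurs red with probability $1/2$, independently. For each $j$, take the rows for which $\Phi_{\lambda j}$ is $\{0\}$ or a red ray, and the columns for which $g_j(v_\xi)$ is nonzero and on no red ray. By the claim, they form a positive rectangle.

A positive entry has $g_j(v_\xi)\notin\Phi_{\lambda j}$ for some $j$, and then lies in the $j$th rectangle with probability at least $1/4$. So for some coloring the $R$ rectangles contain at least $\nu/4$ marked entries. □

### 3.2 The Case $m=0$

Let $p$ be a prime, and define

$$E(v)=\prod_{i=1}^{\lfloor n/p\rfloor}\Big(1-\frac{v}{ip}\Big).$$

Then $E(0)=1$, and $E$ vanishes on the positive multiples of $p$ up to $n$.

Divide the bits into $\ell$ consecutive groups. Let $\Delta_j(a,b)$ be the number of bits in the first $j$ groups on which $a$ and $b$ differ, with $\Delta_0=0$. For fixed $b$ this has degree at most one in $a$. Define a graph $\mathcal G$ on $\{0,\dots,N-1\}$ by joining $a\ne b$ when $p$ divides all of $\Delta_1(a,b),\dots,\Delta_\ell(a,b)$.

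The following bound is of the type proved by Frankl and Wilson [1981], and we use the polynomial argument of Alon et al. [1991].

**Lemma 4** *A stable set of $\mathcal G$ has at most $\sum_{i\le\ell(p-1)}\binom ni$ elements.*

**Proof.** Over the field with $p$ elements, the function $a\mapsto\prod_{j=1}^\ell(1-\Delta_j(a,b)^{p-1})$ has degree at most $\ell(p-1)$. For $a$ and $b$ in a stable set it equals $[a=b]$. So the functions belonging to the elements $b$ of a stable set are linearly independent. □

**Theorem 5** *Let $p\le n$ be prime and $D\ge2\lfloor n/p\rfloor$. If $P$ represents $Y(\mathcal B_D,0)$, then*

$$\mathrm{sc}(P)\ge\frac{2^n}{4\sum_{i<p}\binom ni}.$$

**Proof.** Take $\ell=1$ and $G_b(a)=E(\Delta_1(a,b))^2$. Use the functions $\hat G_b$ of Observation 2 as rows and the minimal points as columns. The entries are $G_b(a)$, and each row has a zero because $p\le n$. Mark the $2^n$ diagonal entries. The indices of those in a positive rectangle form a stable set of $\mathcal G$. Now apply Lemmas 3 and 4. □

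### 3.3 The Case $m\ge1$

At a minimal point, $u_j+(b+1)x_j$ equals $(b-a+1)x_j$. So $x_j$ can switch between two nonnegative functions of $a$, provided that their difference is $b-a+1$. We want the first function to vanish at $b$, and the second to have many zeros. These zeros can only lie above $b$, so the polynomial of Theorem 5 cannot be used.

From now on let $\ell=\lceil n^{1/3}\rceil$, let each group have at most $\ell^2$ bits, and choose a prime $p$ with $\ell<p\le2\ell$. By Lemma 4, stable sets of $\mathcal G$ have size at most

$$\alpha=(n+1)^{2\ell^2}.$$

**Lemma 6** *For each $b$ there are nonnegative functions $G_b$ and $H_b$ of degree at most $3\ell^2$ such that*

*i) $H_b(a)=G_b(a)+b-a+1$ for all $a$,*

*ii) $G_b(b)=0$ and $H_b(b)=1$, and*

*iii) $H_b(a)=0$ whenever $a>b$ and $a$ is adjacent to $b$ in $\mathcal G$.*

**Proof.** Let $a^{(j)}$ be the number formed by the $j$th group of bits of $a$. Set

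$$H_b(a)=E(\Delta_\ell(a,b))^2+N\sum_{j=1}^{\ell}E(\Delta_{j-1}(a,b))^2\,[a^{(j)}<b^{(j)}],$$

and define $G_b$ by i). Each indicator depends on at most $\ell^2$ bits, and $E$ has degree at most $\ell^2$. This gives the degree bound. Clearly $H_b\ge0$, and ii) holds.

Let $a\ne b$, and let $j^*$ be the first group in which they differ. If $a<b$, the term $j^*$ shows that $H_b(a)\ge N\ge b-a+1$. If $a>b$, then $b-a+1\le0$. So $G_b\ge0$.

Finally let $a>b$ be adjacent to $b$. For $j\le j^*$ the indicator is zero. Every $\Delta_j(a,b)$ with $j\ge j^*$ is a positive multiple of $p$, so the remaining terms vanish as well. □

**Theorem 7** *Let $\ell=\lceil n^{1/3}\rceil$, $D\ge3\ell^2$ and $m\ge1$. If $P$ represents $Y(\mathcal B_D,m)$, then*

$$\mathrm{sc}(P)\ge\frac{m\,2^n}{48\,(n+1)^{4\ell^2}}.$$

**Proof.** For each $b$ and each $j=1,\dots,m$, take the row

$$\lambda_{bj}=\hat G_b(w)+u_j+(b+1)x_j.$$

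On $Y(\mathcal B_D,m)$ it is at least $G_b(a)$ if $x_j=0$, and at least $H_b(a)$ if $x_j=1$. So it is nonnegative on $P$. Equality holds at the minimal points $(a,x)$, which we take as columns. Every row has a zero by Lemma 6 ii). Mark the entries with $a=b$ and $x_j=1$. They equal one, and there are $mN2^{m-1}$ of them.

Fix a positive rectangle. Let $J_a$ be the set of $j$ for which it has row $\lambda_{aj}$, and $Z_a$ the set of $x$ for which it has column $(a,x)$. Let $V$ be the set of $a$ for which both are nonempty. By Lemma 6, every $x\in Z_a$ satisfies

$$x_j=1\quad\text{for } j\in J_a, \tag{8}$$

$$x_j=0\quad\text{for } j\in J_b,\ \text{ if } b<a \text{ and } b \text{ is adjacent to } a. \tag{9}$$

Hence adjacent elements of $V$ have disjoint sets $J$. It follows that each $j$ belongs to $J_a$ for at most $\alpha$ elements $a\in V$.

For $a\in V$, let $V(a)$ consist of $a$ and its smaller neighbors in $V$, and let

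$$\kappa(a)=\Big|\bigcup_{b\in V(a)}J_b\Big|\ge1.$$

Then $|J_a|\le\kappa(a)$, and (8)–(9) give $|Z_a|\le2^{m-\kappa(a)}$. The sets $J_b$ in this union are nonempty and cover each index at most $\alpha$ times, so $|V(a)|\le\alpha\kappa(a)$.

Consider the elements of $V$ with $\kappa(a)=\kappa$. Each has fewer than $\alpha\kappa$ smaller neighbors among them. Greedy coloring in increasing order therefore splits them into at most $\alpha\kappa$ stable sets, and there are at most $\alpha^2\kappa$ of them. The number of marked entries in the rectangle is thus

$$\sum_{a\in V}|J_a||Z_a|\le\sum_{\kappa\ge1}\alpha^2\kappa\cdot\kappa\,2^{m-\kappa}=6\alpha^22^m.$$

Lemma 3 gives $\mathrm{sc}(P)\ge mN/(48\alpha^2)$. □

## 4 The Discrete Lot–sizing Problem

We first construct one family of instances, and then apply it to each of the three models.

### 4.1 The Instances

Let $k\ge2$, and let every batch size be $C=2^c$ with $c\ge1$. Put $n=kc$, and identify $(a_1,\dots,a_k)\in\{0,\dots,C-1\}^k$ with $a=\sum_iC^{k-i}a_i$. The bits of $a$ are those of $a_1,\dots,a_k$ in turn, so every subcube is a product $S_1\times\dots\times S_k$. The number $a_i$ will be the initial stock of item $i$.

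Besides the demands, we specify which items are *allowed* in each period. This label serves only to define a face and is not a constraint of the instance. Unless stated otherwise, an item has zero demand and is not allowed.

A *scan* of item $i$ is a run of $C$ periods $t+1,\dots,t+C$, in each of which item $i$ is allowed and has demand 1. Period $t+1+\theta$ is called *position* $\theta$. Without the backlog terms, the inequality below is the sum of two $(l,S)$ inequalities of Barany et al. [1984].

**Lemma 8** *For every scan, the inequality*

$$2s^i_t+\sum_{\theta=0}^{C-1}(2C-1-2\theta)\,y^i_{t+1+\theta}+2\sum_{\theta=0}^{C-1}r^i_{t+1+\theta}\ \ge\ 2C-1 \tag{10}$$

*is valid for $X^{DLSBI}$. If $r^i_t=\dots=r^i_{t+C}=0$, equality holds if and only if $s^i_t\in\{0,\dots,C-1\}$ and item $i$ is produced exactly once in the scan, at position $s^i_t$.*

**Proof.** Let $\theta$ be the first position at which item $i$ is produced, with $\theta=C$ if there is none. If $\theta\ge1$, summing (2) gives $s^i_t+r^i_{t+\theta}\ge\theta$. So the stock and backlog terms contribute at least $2\theta$.

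If $\theta=C$, the inequality is strict. Otherwise the first batch contributes $2C-1-2\theta$, and every further batch contributes a positive amount. Both claims follow. □

Let $\mathcal B$ be a nonempty family of subcubes, and let $m\ge0$. The horizon consists of the following parts, in this order.

**Opening.** There is one scan of each item.

**Test blocks.** For each $B=S_1\times\dots\times S_k\in\mathcal B$ there is a block consisting of

a) one period in which item 1 is allowed;

b) a scan of item $k$, in which item 1 is also allowed, with demand $C$, at the positions in $S_k$;

c) one period in which items 1 and $k$ are allowed, and item 1 has demand $C$;

d) $k-1$ periods in which item $k$ is allowed;

e) for $i=1,\dots,k-1$, a scan of item $i$, in which item $k$ is also allowed, with demand $C$, at the positions in $S_i$.

Let $w_B$ be the set–up variable of item $k$ in the first period of d).

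**Delay blocks.** There are $m$ blocks of $k+1$ periods each. Item $i$ has demand $C$ in period $i$ of a block, and is allowed in periods $i$ and $i+1$. In block $j$, let $\rho^i_j$ be the backlog variable of item $i$ in period $i$, and let $1-x_j$ be the set–up variable of item 1 in period 1. Put

$$u_j=\sum_{i=1}^kC^{k-i}(\rho^i_j-Cx_j).$$

These parts take $kC+(kC+k+1)|\mathcal B|+(k+1)m$ periods. Appending empty periods, we obtain an instance for every

$$T\ge3kC|\mathcal B|+(k+1)m. \tag{11}$$

All its demands lie in $\{0,1,C\}$. Let $F$ be the set of solutions in $X^{DLSBI}$ such that

(F1) only allowed items are produced, and all backlog variables other than the $\rho^i_j$ are zero;

(F2) every inequality (10) holds at equality;

(F3) $s^i_t=s^i_0$ for all $i$ whenever period $t$ immediately precedes a delay block.

Taking $a=\sum_iC^{k-i}s^i_0$, we have defined an affine map $\psi:(s,r,y)\mapsto(a,x,w,u)$.

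**Example 1**

For $k=C=2$ and $B=\{0\}\times\{1\}$, the test block is as follows.

| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Demand for item 1 | 0 | 0 | 2 | 2 | 0 | 1 | 1 |
| Demand for item 2 | 0 | 1 | 1 | 0 | 0 | 2 | 0 |
| Allowed items | 1 | 2 | 1, 2 | 1, 2 | 2 | 1, 2 | 1 |

If the entering stocks are $(0,1)$, the scans place item 2 in period 3 and item 1 in period 6. Item 1 then needs periods 1 and 4. This forces item 2 into period 5, so $w_B=1$. For the other three pairs of stocks in $\{0,1\}^2$, period 5 can stay idle. □

**Proposition 9**

*i) The inequalities $s^i_t\ge s^i_0$ corresponding to (F3) hold for all solutions satisfying (F1) and (F2).*

*ii) $\psi(F)\subseteq Y(\mathcal B,m)$.*

*iii) Every minimal point of $Y(\mathcal B,m)$ is the image of a solution in $F$ whose stocks are all below $kC$.*

**Proof.** i) Assume (F1) and (F2). Lemma 8, applied to the opening, shows that $a_i=s^i_0$ lies in $\{0,\dots,C-1\}$. Each scan of item $i$ has total demand $C$, and the other demands for that item are multiples of $C$. So the net stock of item $i$ is congruent to $a_i$ modulo $C$, except strictly inside its own scans. Just before a delay block there is no backlog, and hence the stock is at least $a_i$.

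ii) By the same congruence and Lemma 8, every scan of item $i$ begins and ends with stock $a_i$, and item $i$ occupies its position $a_i$.

Consider a test block with $a\in B$. Item 1 enters with stock $a_1<C$, since it has been neither allowed nor demanded since its last scan. In a)–c) it therefore needs $|S_k|+1$ batches. It is allowed in $|S_k|+2$ of these periods, and item $k$ occupies one of them in b). So item 1 is produced in c).

Item $k$ leaves b) with stock $a_k<C$, and needs $\sum_{i<k}|S_i|$ batches in c)–e). It cannot use c), and it loses one allowed period in each of the $k-1$ scans of e). So it uses all the periods of d), and $w_B=1$. This proves $w_B\ge[a\in B]$.

Now consider a delay block with $x_j=1$. By (F3) the entering stocks are $a_1,\dots,a_k$. If item $i$ is not produced in period $i$, its net stock falls to $a_i-C<0$, so $\rho^i_j\ge C-a_i$. By (F1) it must then be produced in period $i+1$, which excludes item $i+1$ from that period. Induction from $i=1$ gives $\rho^i_j\ge C-a_i$ for all $i$, and hence $u_j\ge-a$. If $x_j=0$, clearly $u_j\ge0$.

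iii) Given $(a,x)$, start with stocks $a_i$, and produce item $i$ at position $a_i$ of each of its scans. Take $s$ and $r$ to be the positive and negative parts of the net stock.

In a test block, produce item 1 in a), at the positions $S_k\setminus\{a_k\}$ of b), and in c) exactly when $a_k\in S_k$. Produce item $k$ at the positions $S_i\setminus\{a_i\}$ of the scans in e). Item $k$ needs a further $\sum_{i<k}[a_i\in S_i]$ batches, which we make in c) and d). Apart from the first period of d), these parts have $k-2+[a_k\notin S_k]$ free periods. That is enough if $a\notin B$, and one too few if $a\in B$. So we can arrange that $w_B=[a\in B]$. No backlog arises, the stocks stay below $kC$, and the block ends with stocks $a_1,\dots,a_k$.

In delay block $j$, produce item $i$ in period $i+x_j$. Then $\rho^i_j=(C-a_i)x_j$, so $u_j=-ax_j$, and the stocks again return to $a_1,\dots,a_k$. □

**Observation 3.** Let $X\subseteq X^{DLSBI}$ contain the solutions of Proposition 9 iii). Conditions (F1) and (F2) set valid inequalities to equality. Once they are imposed, so does (F3). Hence, by Observation 1,

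$$\mathrm{sc}(\mathrm{conv}(X))\ge\mathrm{sc}(P),\qquad\text{where } P=\psi(\mathrm{conv}(X\cap F)),$$

and $P$ represents $Y(\mathcal B,m)$. This applies to $X^{DLSBI}$. When $m=0$ it also applies to $X^{DLSI}$, and to $X^{DLSI(U)}$ for $U\ge k$.

### 4.2 With Initial Stocks: $DLSI$

Here the number of items may grow as a small power of $T$.

**Theorem 10** *For every $\epsilon\in(0,1)$ there are $\gamma>0$ and $T_0$ with the following property. For all $T\ge T_0$ and $2\le k\le T^\gamma$, there is an instance with a common batch size $C\le T$ and demands in $\{0,1,C\}$ such that*

$$\mathrm{sc}(\mathrm{conv}(X^{DLSI}))\ge T^{(1-\epsilon)k}.$$

*The same bound holds for $X^{DLSI(U)}$ whenever $U\ge k$.*

**Proof.** Choose $\eta\in(0,1/4]$ so that the binary entropy of $2\eta$ is at most $\epsilon/3$, and let $D=\lceil2/\eta\rceil$. Let $C$ be the power of two with $T^{1-\epsilon/3}\le C<2T^{1-\epsilon/3}$, and let $n=k\log_2C$. Use the instance for $\mathcal B_D$ and $m=0$. If $\gamma(D+1)<\epsilon/3$, then $3kC(2n+1)^D\le T$ for large $T$, so (11) holds.

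For large $T$ there is a prime $p$ with $\eta n<p\le2\eta n$. The entropy bound for binomial sums gives $\sum_{i<p}\binom ni\le2^{\epsilon n/3}$. Observation 3 and Theorem 5 now give the lower bound

$$\tfrac14\,C^{k(1-\epsilon/3)}\ge\tfrac14\,T^{k(1-2\epsilon/3)},$$

which is at least $T^{(1-\epsilon)k}$ for large $T$. □

### 4.3 With Initial Stocks and Limited Storage: $DLSI(U)$

With limited storage, one copy of the schedule for each $f\in\mathcal F$ is more than is needed. A short interval of time distinguishes only a few of the vectors $f$, so their copies can be merged there.

**Theorem 11** *For $k\ge2$ and all data,*

$$\mathrm{xc}(\mathrm{conv}(X^{DLSI(U)}))\le2(U+1)^{3k}(10T)^k.$$

*For fixed $k\ge2$ and $U$, the problem $DLSI(U)$ can be solved with $O(T^k)$ arithmetic operations.*

**Proof.** By Lemma 1 we need only consider solutions in the sets $X_f$. With $z$ as in (6), define the *state* $\zeta_t$ by $\zeta^i_t=z^i_t-\lfloor d^i_{1t}/C^i\rfloor$. Then

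$$s^i_t=C^i(\zeta^i_t+f^i-f^i_t).$$

So $0\le s^i_t\le UC^i$ means that $\zeta^i_t\in\{0,\dots,U\}$, where the value $0$ is excluded if $f^i<f^i_t$, and the value $U$ is excluded if $f^i>f^i_t$. The states $\zeta_{t-1}$ and $\zeta_t$ determine $y_t$.

Form a binary tree of intervals with root $[0,T]$. An interval $[t,t']$ with $t'-t\ge2$ has children $[t,\tau]$ and $[\tau,t']$, where $\tau=\lfloor(t+t')/2\rfloor$. The *pattern* of $f\in\mathcal F$ on an interval lists the signs of $f^i-f^i_t$ for all $i$ and all $t$ in the interval. An interval of length $L$ has at most $(2L+3)^k\le(5L)^k$ patterns. The pattern on the root determines $f$.

A *label* of an interval consists of a pattern and of states in $\{0,\dots,U\}^k$ at its two ends. A label and a middle state $\zeta_\tau$ determine the labels of both children. A label of a leaf $[t-1,t]$ is *admissible* if the stock bounds hold at both ends and the resulting $y_t$ is binary and satisfies (3). The solutions in $\bigcup_fX_f$ correspond exactly to the choices of a root label and of middle states for which all leaf labels are admissible.

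Introduce a nonnegative variable for each admissible leaf label, and for each pair of a label and a middle state at every other node. Require the variables at the root to sum to one. For each node below the root and each label, require the variables carrying that label to have the same sum as the variables of the parent that induce it.

Given a solution of this system, sample the choices from the root downwards, with conditional probabilities proportional to the variables. Each choice is then made with probability equal to its variable. So the solution is a convex combination of incidence vectors of feasible choices. Since $s_0$ is determined at the root and $y$ at the leaves, the system maps affinely onto $\mathrm{conv}(X^{DLSI(U)})$.

At depth $j\le\lceil\log_2T\rceil$ there are at most $2^j$ intervals, each of length at most $\lceil T/2^j\rceil\le2T/2^j$. The number of inequalities is therefore at most

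$$(U+1)^{3k}\sum_{j\ge0}2^j(10T/2^j)^k\le2(U+1)^{3k}(10T)^k.$$

For the algorithm, express (1) in terms of $s_0$ and $y$, and apply dynamic programming from the leaves upwards. Store a pattern as $k$ positions in the sorted lists of the $f^i_t$ for its interval. Tables for restricting patterns to the children take $O(kT\log^2T)$ operations to build. After that, each variable costs $O(k)$ operations. □

Theorems 10 and 11 show that the exponent for $DLSI(U)$ is exactly $k$ when $U\ge k\ge2$ are fixed.

### 4.4 With Backlogging and Initial Stocks: $DLSBI$

We can now prove the main result.

**Theorem 12** *Fix $k\ge2$. For every sufficiently large $T$ there is an instance with $k$ items, $T$ periods, a common batch size $C\le T$ and demands in $\{0,1,C\}$ such that*

$$\mathrm{sc}(\mathrm{conv}(X^{DLSBI}))\ \ge\ T^{k+1}\,2^{-O((\log T)^{2/3}\log\log T)},$$

*where the implied constant depends only on $k$. Hence the exponent $k+1$ in Theorem 2 is best possible for $DLSBI$.*

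**Proof.** Write $\Lambda=(\log T)^{2/3}\log\log T$, $D(n)=3\lceil n^{1/3}\rceil^2$ and $W(n)=(2n+1)^{D(n)}$. Let $c$ be the largest integer with

$$6k\,2^c\,W(kc)\le T.$$

For large $T$ we have $1\le c\le\log_2T$, and so $W(k(c+1))=2^{O(\Lambda)}$. The maximality of $c$ then gives $C=2^c\ge T\,2^{-O(\Lambda)}$.

Take $n=kc$, $\mathcal B=\mathcal B_{D(n)}$ and $m=\lfloor T/(2k+2)\rfloor$. Each of the two terms in (11) is at most $T/2$. By Observation 3 and Theorem 7,

$$\mathrm{sc}(\mathrm{conv}(X^{DLSBI}))\ge\frac{m\,C^k}{48\,(n+1)^{4\lceil n^{1/3}\rceil^2}}\ge T^{k+1}\,2^{-O(\Lambda)}.\qquad\square$$

By Observation 3, the bound remains true if the stocks are limited to $U\ge k$ batches. A comparison with Theorem 11 shows that, for such a fixed limit, backlogging alone costs a factor of at least $T^{1-o(1)}$ in the worst case.

The growth of $C$ with $T$ is necessary. With integer demands and a common integer batch size $C$ we have $|\mathcal F|\le C^k$, so Theorem 2 gives a formulation of size $7kTC^k$.

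## 5 Computational Complexity

The test blocks also express clauses. Recall the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi [2001]: there is no $\delta>0$ such that, for every fixed clause width, satisfiability on $n$ variables can be decided in time $O(2^{(1-\delta)n})$. Dividing the variables into $k$ groups is the usual way to apply it; see Pătraşcu and Williams [2010].

**Theorem 13** *The following hold for each of $DLSI$, $DLSBI$, and $DLSI(U)$ with $U\ge k$.*

*i) When $k$ is part of the input, the problem is $\mathcal{NP}$–hard, even with batch sizes 2, demands in $\{0,1,2\}$ and costs in $\{0,1,2,3\}$.*

*ii) Assume SETH, and fix $k\ge2$ and $\epsilon\in(0,1)$. The problem cannot be solved in time $O(T^{k-\epsilon})$, even when batch sizes, demands and costs are nonnegative integers not exceeding $T$.*

**Proof.** Take a formula in conjunctive normal form on $n=kc$ variables, adding unused variables if necessary. We may assume that no clause contains both a variable and its negation. The assignments that falsify a clause then form a subcube. Let $\mathcal B$ be the family of these subcubes, and use the instance of Subsection 4.1 with $m=0$ and $T=3kC|\mathcal B|$. It has $\sigma=k(|\mathcal B|+1)$ scans.

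The objective is the sum of

- the stock and set–up terms of all the inequalities (10),
- three times every backlog variable,
- all set–up variables that are not allowed, and
- all the variables $w_B$.

By Lemma 8, every solution costs at least $(2C-1)\sigma$. Equality holds exactly for the solutions in $F$ with $w=0$. By Proposition 9, such a solution exists in any of the three models if and only if some $a$ lies in no $B\in\mathcal B$. This says that the formula is satisfiable.

All cost coefficients are integers between $0$ and $2C-1$. Taking $c=1$ proves i). For fixed $k$ we have $T=O(2^{n/k}|\mathcal B|)$. An algorithm as in ii) would then decide satisfiability in time $2^{(1-\epsilon/k)n}$ times a polynomial in the length of the formula, contrary to SETH. □

Thus under SETH the exponent of the algorithm in Theorem 11 is also best possible, for fixed $U\ge k\ge2$.

## 6 Conclusions

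Without initial stock variables, each further item adds $O(T)$ inequalities to a tight formulation of discrete lot–sizing. With initial stocks and backlogging, each further item multiplies the worst–case size by about $T$: for fixed $k\ge2$ the exponent is exactly $k+1$. Without backlogging, and with a fixed storage limit $U\ge k$, it is exactly $k$.

We have not determined the exponent for $DLSI$ with unlimited storage, which lies between $k$ and $k+1$. By Theorem 11, a proof that it exceeds $k$ would have to use solutions that hold a number of batches growing as a power of $T$. We also do not know whether the factor $T^{o(1)}$ can be removed from the lower bounds.

Finally, the lower bounds on size concern exact descriptions of the convex hull for specially chosen demands. They do not conflict with the good performance that Miller and Wolsey report for their reformulations on industrial data with stationary costs.
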